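# The Memory Cost of Affine Invariance for Mutual Information Estimators with Analytic Summaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—The moments-based mutual information estimator of Alghamdi and Calmon needs little memory, ignores the order of the samples, and is affine invariant. We show that these properties leave almost no alternative to moments. Let $X$ be finite-valued and $Y$ real. We consider order-independent, affine-invariant estimators computed in one pass with $D$ real registers, whose contents are analytic in the data when the data are increasing and lie in some interval. Once each class has $3D+4$ samples, any such estimator is almost everywhere a function of the first $D$ sample moments and $2D+2$ extreme values of each class. In this model, consistency for all densities with $\Pr\{|Y|>y\}=O(y^{-a})$ requires about $m^{1/(1+a)}$ registers for $m$ samples, and sample moments attain this exponent. In contrast, arbitrarily slowly growing memory suffices if only translation invariance, or only scale invariance, is required.**

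## I. Introduction

The mutual information between a label $X$ and a measurement $Y$ does not depend on the origin or the unit of $Y$, and it is natural to ask the same of an estimator. Alghamdi and Calmon [1] derived such an estimator, $\widehat I_n$, from the I-MMSE relation. It can be computed in one pass, since it uses only the class counts and the running sums

$$\sum_{j\,:\,X_j=x}Y_j^{\,l},\qquad 1\le l\le 2n. \tag{1}$$

Its guarantees require light tails. The moment generating function of $Y$ is assumed finite everywhere in [1], and near the origin in the later work [2]. An obvious attempt at improvement is to keep the invariance and the small memory, but to replace the powers in (1) by bounded features, splines, or a nonlinear recursively updated state.

We prove that this attempt fails for a broad class of summaries. Let $T$ be an order-independent, affine-invariant estimator that uses $D$ real registers, subject to the analyticity condition in Definition 2. If every class has at least $3D+4$ samples, then almost everywhere

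$$T=G\big(\text{count, first } D \text{ moments, and } 2D+2 \text{ extreme values of each class}\big). \tag{2}$$

If the summary does not sort the data, the extreme values can be dropped. We do not assume that the registers hold sums, that they transform in any particular way under affine maps, or that $T$ is continuous.

We then determine the memory exponent of this class of estimators. For densities with $\Pr\{|Y|>y\}=O(y^{-a})$, consistent estimation from $m$ samples with $\lceil m^\theta\rceil$ registers is

$$\text{possible if }\ \theta>\frac1{1+a},\qquad\text{impossible if }\ \theta<\frac1{1+a}. \tag{3}$$

For instance, let $Y$ be Cauchy and let $X$ be a fair bit. With $m^{0.49}$ registers, independence cannot be distinguished from a certain fixed law carrying $0.99$ bits of information. The cost arises only from combining the two symmetries: under translations alone or scalings alone, any unbounded number of registers suffices for every law. For Laplace $Y$, which is covered by [2], we show that affine invariance increases exponentially the memory needed for a given accuracy.

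The closest precedents for (2) are classical. Dynkin [3] determined the regular location and scale families with sufficient statistics of fixed dimension. Also, a finite-dimensional translation-invariant space of continuous functions consists of exponential polynomials [4]. This would yield (2) for running sums if the span of the features were assumed affine invariant, whereas we assume invariance only of the output, at a single sample size. Pasteczka [5] studies means computed from finitely many running sums, with characterizations for one and two sums. Counting smooth real messages through ranks of derivatives goes back to Abelson [6], and the reduction of turnstile algorithms to linear sketches [7] is similar in spirit to (2).

Memory bounds for estimating mutual information over finite alphabets appear in [8]. A statistical cost of affine equivariance in multivariate mean estimation is shown in [9], and moments are separated from general linear measurements for a search problem in [10]. We know of no earlier result giving (2) or (3). In particular, the non-uniqueness of population moments does not give (3), because $m$ exact sample moments determine the whole sample.

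Section II defines the model, and Section III states the representation (2). The lower bounds are in Section IV and the matching estimators in Section V. Proofs are in the appendices.

## II. Preliminaries

### A. Notation and Assumptions

The label $X$ takes values in a finite set $\mathcal X\supseteq\{-1,1\}$. The samples sharing a label form a *class*. For a law $Q$ on $\mathcal X\times\mathbb R$, we write $I(Q)$ for its mutual information in nats. Total variation distance, with values in $[0,1]$, is denoted by $d_{\rm TV}$. Analytic means real-analytic, except in contour integrals.

For a nonempty open interval $J$, set

$$\mathcal C_k(J):=\{u\in J^k\ ;\ u_1<\dots<u_k\},\qquad \mathcal C_k:=\mathcal C_k(\mathbb R).$$

For a vector $y$, let $\Delta(y):=\prod_{i<j}(y_j-y_i)$ and $p_l(y):=\sum_i y_i^l$. With $D\ge1$ understood, $p:=(p_1,\dots,p_D)$. We write $\Pi_D(y)$ for $p(y)$ together with the $D+1$ smallest and $D+1$ largest entries of $y$. Deleting the $i$-th entry of $y$ gives $y_{-i}$, and $\mathbf 1$ is the all-ones vector.

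### B. Estimators with Limited Memory

**Definition 1.** An *estimator* is a Borel function $T:(\mathcal X\times\mathbb R)^m\to\mathbb R$ that is unchanged by permutations of its $m$ arguments. It is *affine invariant* if it is unchanged when every $y_j$ is replaced by $\alpha y_j+\beta$, for any $\alpha>0$ and $\beta\in\mathbb R$.

**Definition 2.** An estimator $T$ *uses $D$ registers* if, for every $k\le m$ and all labels $x_1,\dots,x_k$, there is a map $\Phi:\mathbb R^k\to\mathbb R^D$ such that

- if $\Phi(u)=\Phi(u')$, then $T((x_i,u_i)_{i\le k},v)=T((x_i,u_i')_{i\le k},v)$ for every continuation $v$, and
- $\Phi$ is analytic on $\mathcal C_k(J)$ for some interval $J$.

It uses them *without sorting* if each $\Phi$ is analytic on all of $J^k$.

Here $\Phi$ is the state after $k$ samples. Labels are stored for free, and the computation of the output from the state is unrestricted. The definition covers, without sorting, every estimator of the form

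$$G\Big(\text{class counts},\ \sum_{j=1}^m\phi(X_j,Y_j)\Big) \tag{4}$$

with $\phi:\mathcal X\times\mathbb R\to\mathbb R^D$ piecewise analytic in $y$. Examples are histogram, spline and Fourier features, and $\widehat I_n$ with $D=2n|\mathcal X|$. It also covers nonlinear analytic recursions and states that retain order statistics.

*Remark 1.* Some regularity is necessary, since one real number can encode a whole sample. Our condition excludes, in general, algorithms that branch on comparisons such as $u_2-u_1<u_3-u_2$. We make no claim about these, or about randomized or order-dependent procedures.

### C. Classical Tools

We use the following four results.

- **Hobby–Rice theorem** [11]. Given finitely many integrable functions on a bounded interval, some $\{\pm1\}$-valued step function is orthogonal to all of them.
- **Prokhorov's theorem** (see [12, Theorem 2.2]). Consider i.i.d. square-integrable random vectors with nonsingular covariance. If some partial sum has a density, then the central limit theorem holds in total variation.
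- **Chebyshev–Markov–Stieltjes inequality** [13, Section 2.5]. Let $\mu,\mu'$ be finite positive measures with the same moments of orders $0,\dots,n$. If $q$ is a real polynomial with $2\deg q\le n$ and $q(t)=1$, then
$$|\mu(-\infty,t]-\mu'(-\infty,t]|\le\int q^2\,d\mu. \tag{5}$$
- **Lower semicontinuity** [14]. On a product of Polish spaces, $Q_m\to Q$ weakly implies $\liminf I(Q_m)\ge I(Q)$.

## III. Invariant Estimators Are Functions of Moments

**Theorem 1.** *Let $T$ be an affine-invariant estimator that uses $D$ registers. Fix the labels, and suppose that every nonempty class has at least $3D+4$ members. Let $y^x$ denote the vector of values in the nonempty class $x$. Then there is a Borel function $G$ such that*

$$T=G\big((\Pi_D(y^x))_x\big)\qquad\text{for Lebesgue-almost every } y\in\mathbb R^m. \tag{6}$$

*If $T$ uses its registers without sorting, then (6) holds with $p(y^x)$ in place of $\Pi_D(y^x)$.*

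For $D\ge3$ the order $D$ cannot be lowered, as the standardized $D$-th central moment of one class shows. Extreme values cannot be omitted in general, as the ratio of the range to the standard deviation shows.

The proof, in Appendix A, uses only the state after $D+1$ samples with a common label. These samples can be moved along a curve without changing the state. By symmetry and invariance, the same move is available on every set of $D+1$ samples, at every location and scale. We show that these moves generate all motions that preserve $\Pi_D$.

## IV. Lower Bounds

**Definition 3.** Laws $P$ and $Q$ are *indistinguishable with $D_m$ registers* if the following holds for every sequence of affine-invariant estimators $T_m$ using $D_m$ registers: the total variation distance between the laws of $T_m$ under $P^{\otimes m}$ and $Q^{\otimes m}$ tends to zero.

### A. Polynomial Tails

**Theorem 2.** *Let $f$ be a probability density with $f(y)\ge\kappa(1+|y|)^{-1-a}$ for all $y$, where $a,\kappa>0$. Let $0<\theta<1/(1+a)$ and $\varepsilon>0$. There are laws $P$ and $Q$, under both of which $X$ is uniform on $\{\pm1\}$ and $Y\sim f$, such that*

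$$I(P)=0,\qquad I(Q)\ge\log2-\varepsilon, \tag{7}$$

*and $P$ and $Q$ are indistinguishable with $\lceil m^\theta\rceil$ registers.*

The two laws do not depend on $m$, and they differ only on a bounded interval. The proof, in Appendix B, first couples two samples so that a fixed number of their power sums agree exactly. It then cancels the discrepancy in all remaining orders up to $D$ by slightly moving $D$ widely spaced observations. Their spacing must be large, so the sample has to fill an interval much longer than $D$. It does so up to length about $m^{1/(1+a)}$, which explains the exponent.

### B. Exponential Tails

Let $\mathcal L$ be the set of laws on $\{\pm1\}\times\mathbb R$ for which $Y$ has density $\frac14e^{-|y|/2}$ and $y\mapsto\mathbb E[X|Y=y]$ is 1-Lipschitz with values in $[-\frac12,\frac12]$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for every $D\ge2$. Some $P,Q\in\mathcal L$ with*

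$$I(P)=0,\qquad I(Q)\ge\frac{c}{\log^2D} \tag{8}$$

*are indistinguishable with $D$ registers. On the other hand, a fixed-bin histogram estimator with $D$ registers has almost sure limiting error at most $C(\log D/D)^2$ throughout $\mathcal L$.*

Thus, for small $\varepsilon$, limiting accuracy $\varepsilon$ over $\mathcal L$ needs $\exp(\Omega(\varepsilon^{-1/2}))$ registers with affine invariance, and $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ without it. The logarithm in (8) reflects the known slowness of polynomial approximation for the Laplace weight [15], [16]. Theorem 1 transfers this obstruction to every invariant estimator in our model. A direct proof is in Appendix C.

## V. Matching Estimators

We follow Donoho's idea [17] of minimizing a lower semicontinuous functional over a confidence set. Let $d(P,Q)$ be the supremum of $|P(\{x\}\times U)-Q(\{x\}\times U)|$ over labels $x$ and intervals $U$.

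**Definition 4.** Fix the labels, and let $\widehat P_y$ be the empirical law of the sample with values $y\in\mathbb R^m$. With the convention $\inf\emptyset=\log|\mathcal X|$, set

$$\Lambda(y):=\inf\{I(Q)\ ;\ Q\text{ atomless},\ d(Q,\widehat P_y)<m^{-1/3}\}.$$

Define $T_{m,n}(y)$ as the infimum of $\Lambda(y')$ over all $y'\in\mathbb R^m$ having the same first $n$ power sums as $y$ in each class.

**Theorem 4.** *The function $T_{m,n}$ is an affine-invariant estimator of the form (4) with $n|\mathcal X|$ registers. If $Y$ has no atoms, $\Pr\{|Y|>y\}=O(y^{-a})$ for some $a>0$, and $n_m/m^{1/(1+a)}\to\infty$, then $T_{m,n_m}\to I(X;Y)$ almost surely.*

Hence sample moments recover the mutual information even when $Y$ has no mean. We do not claim that $T_{m,n}$ is efficiently computable. Theorem 4, together with Theorem 2 for $f(y)=\frac a2(1+|y|)^{-1-a}$, gives the following.

**Corollary 1.** *Consider all laws for which $Y$ has a density and $\Pr\{|Y|>y\}=O(y^{-a})$. The infimum of the exponents $\theta$ for which some sequence of affine-invariant estimators using $\lceil m^\theta\rceil$ registers is consistent on this class equals $1/(1+a)$. In particular, no $\theta<1$ suffices for all densities.*

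Each of the two symmetries is inexpensive by itself.

**Proposition 1.** *For every $D_m\to\infty$, there are translation-invariant estimators of the form (4), with at most $D_m$ registers, that converge almost surely to $I(X;Y)$ under every law on $\mathcal X\times\mathbb R$. The same holds with scale invariance in place of translation invariance.*

Theorem 4 and Proposition 1 are proved in Appendix D.

## Appendix A: Proof of Theorem 1

With the labels fixed, $T$ is a function on $\mathbb R^m$. Replacing it by $\arctan T$, we assume that it is bounded. Call a smooth vector field $w$ *null* on an open set if

$$\int T\operatorname{div}(\varphi w)=0$$

for every test function $\varphi$ supported there. Nullity is a local property. It is preserved by linear combinations with smooth coefficients and by limits in $C^1_{\rm loc}$. A field whose local flow preserves $T$ is null. By affine invariance, if $w(y)$ is null then so is $w(\alpha y+\beta\mathbf 1)$, on the corresponding set.

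Until the last step we work with one class, whose values we denote by $y\in\mathbb R^N$. Our fields depend on, and move, only these coordinates. Put $k=D+1$. Let $\Omega_\ell=\mathbb R^\ell$ in the case without sorting, and $\Omega_\ell=\mathcal C_\ell$ otherwise.

For a set $S$ of $k$ indices, let $y_S$ be the subvector taken in the order of the indices. For $c:\Omega_k\to\mathbb R^k$, let $c_S(y)$ have the entries of $c(y_S)$ in positions $S$ and zeros elsewhere. Let $w_S(y)$ be supported on $S$, with

$$w_S(y)_i=\prod_{l\in S\setminus\{i\}}\frac1{y_i-y_l},\qquad i\in S. \tag{9}$$

These are the coefficients of the $D$-th divided difference. Hence $w_S(y)\cdot\xi=0$ whenever $\xi_i=q(y_i)$ on $S$ for a polynomial $q$ of degree less than $D$. In particular, the flow of $w_S$ preserves $p$.

### A. An Invariant Null Field

**Lemma 1.** *There are an analytic $c:\Omega_k\to\mathbb R^k$, not identically zero, and an integer $e\ge0$ such that every $c_S$ is null on $\Omega_N$ and*

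$$c(\alpha u+\beta\mathbf 1)=\alpha^ec(u)\qquad(\alpha>0,\ \beta\in\mathbb R). \tag{10}$$

*Proof.* By symmetry of $T$, it suffices to prove nullity on $\{y_S\in\Omega_k\}$ for one $S$. Write $u=y_S$, and let $\Phi$ be the state map for $k$ samples of this class, restricted to $J^k$ or $\mathcal C_k(J)$ according to the case.

Its Jacobian has maximal rank $\rho\le D<k$. Take a $\rho\times\rho$ minor that is not identically zero and adjoin one column. The signed maximal minors of the resulting matrix, padded with zeros, form an analytic field $c^0\not\equiv0$. It lies in the kernel of the Jacobian, because all minors of order $\rho+1$ vanish. (If $\rho=0$, take a nonzero constant field.) Its flow preserves $\Phi$, and hence $T$, so $c^0$ is null.

Suppose first that there is no sorting, and pick $b\in J$. For a suitable integer $e'$, the fields $\alpha^{-e'}c^0(b\mathbf 1+\alpha u)$ converge in $C^1_{\rm loc}(\mathbb R^k)$, as $\alpha\downarrow0$, to a nonzero homogeneous polynomial field $c^1$. Thus $c^1$ is null. Let $c(u)$ be the leading coefficient of $c^1(u+\beta\mathbf 1)$ as a polynomial in $\beta$. It is nonzero, null, homogeneous and translation invariant.

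In the other case, pick $u^0$ with $c^0(u^0)\ne0$. For $u\in\mathcal C_k$, let $\gamma_u$ be the increasing affine map sending $u_1,u_k$ to $u^0_1,u^0_k$. Set $c(u):=c^0(\gamma_uu)$. This field is analytic and nonzero, and satisfies (10) with $e=0$. To see that it is null, identify affine maps with points $(\alpha,\beta)$, and let $\psi_\epsilon$ be a compactly supported mollifier on $\mathbb R^2$. On a relatively compact open subset of $\mathcal C_k$, and for small $\epsilon$, the field

$$\int\psi_\epsilon(\gamma-\gamma_u)\,c^0(\gamma u)\,d\gamma$$

is null, since the integrand is null for each fixed $\gamma$. It tends to $c$ in $C^1$ as $\epsilon\to0$. □

### B. Generating the Divided Differences

**Lemma 2.** *Let $L\ge3D+2$. There is an analytic function $H\not\equiv0$ on $\Omega_L$, invariant under translation by multiples of $\mathbf 1$, with the following property. Near each point where $H\neq0$, every $w_S$ with $S\subseteq\{D+1,\dots,L-D\}$ is a combination of the fields $c_{S'}$, $S'\subseteq\{1,\dots,L\}$, with smooth coefficients.*

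*Proof.* We claim that, for almost every $y\in\mathcal C_L$, each $\xi$ orthogonal to all the $c_{S'}(y)$ satisfies

$$\xi_i=q(y_i)\qquad(D<i\le L-D) \tag{11}$$

for some polynomial $q$ of degree less than $D$.

The claim implies the lemma. Indeed, let $\rho$ be the maximal rank of the matrix with rows $c_{S'}(y)$. By (11), adjoining the polynomial rows $\Delta(y)w_S(y)$ leaves the rank at most $\rho$ almost everywhere on $\mathcal C_L$. By analyticity this holds everywhere on $\Omega_L$. Take $H$ to be $\Delta$ times the sum of the squared $\rho\times\rho$ minors of the original matrix, and apply Cramer's rule.

*Step 1: $\xi$ comes from a small function space.* Choose $j$ with $c_j\not\equiv0$. Fix the first $j-1$ and the last $k-j$ coordinates of $y$, denoted by $y^-$ and $y^+$. These are $D$ coordinates in all. The others form a point $z\in\mathcal C_{L-D}(U)$, where $U$ is the open interval, possibly a half-line, between $y^-$ and $y^+$.

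For almost every $(y^-,y^+)$, the function $g(t):=c_j(y^-,t,y^+)$ is not identically zero on $U$. By Fubini's theorem, it suffices to fix such a pair and prove (11) for almost every $z$. Let $V$ be the span of the $D$ functions

$$t\mapsto c_l(y^-,t,y^+)/g(t),\qquad l\ne j.$$

Suppose that $g(z_i)\ne0$ for all $i$. Apply orthogonality to the sets $S'$ made of the $D$ fixed indices and one other index. This gives a single $q\in V$ such that $\xi_i=q(y_i)$ at every non-fixed index.

*Step 2: $q$ satisfies a functional equation.* For $u\in\mathcal C_k(U)$, define $\Gamma(u)\in V^*$ by

$$\Gamma(u)v:=\Big(\prod_{i=1}^kg(u_i)\Big)\sum_{i=1}^kc_i(u)v(u_i).$$

The product cancels the poles, so $\Gamma$ is analytic. For $\ell\ge k$ and $t\in\mathcal C_\ell(U)$, let $W_\ell(t)$ be the span of the $\Gamma(t_S)$ over all $k$-sets $S$. Let $d_\ell$ be its maximal dimension, which is attained on an open set of full measure. The $d_\ell$ are nondecreasing and lie in $\{0,\dots,D\}$. Hence $d_\ell=d_{\ell+1}$ for some $\ell\le k+D=2D+1$.

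On an open set of full measure in $\mathcal C_{\ell+1}(U)$, comparing dimensions gives

$$W_{\ell+1}(t)=W_\ell(t_{-i})\qquad\text{for every } i.$$

On any box in this set, $W_{\ell+1}(t)$ is therefore independent of each coordinate, so it is constant. It thus contains $\Gamma(u)$ for all $u$ in an open set, and by analyticity for all $u\in\mathcal C_k(U)$.

The vector $z$ has $L-D\ge\ell+1$ entries, and orthogonality says that $\Gamma(z_S)q=0$ for all $S$. For almost every $z$ we conclude that

$$\sum_{i=1}^kc_i(u)q(u_i)=0 \tag{12}$$

for every $u\in\mathcal C_k(U)$ whose entries avoid the zeros of $g$.

*Step 3: $q$ is a polynomial.* Fix $u^0\in\mathcal C_k$ with $c(u^0)\ne0$. Since a Vandermonde matrix is invertible, $\sum_ic_i(u^0)(u^0_i)^\nu\ne0$ for some $0\le\nu\le D$. If $\beta\in U$ and $g(\beta)\ne0$, then (10) and (12) give

$$\sum_ic_i(u^0)\,q(\beta+\alpha u^0_i)=0$$

for all small $\alpha>0$. The coefficient of $\alpha^\nu$ shows that $q^{(\nu)}(\beta)=0$. So $q$ is locally a polynomial of degree less than $D$. It is the same polynomial throughout, because $gq$ is analytic on $U$. □

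### C. Removing the Exceptional Set

Since $T$ may be discontinuous, we must rule out jumps across the zero set of $H$. Put $M:=\{D+2,\dots,N-D-1\}$, so that $|M|\ge D+2$.

Let $B\subset M$ have $D$ elements. At any point with distinct coordinates, the vectors $w_{B\cup\{l\}}$, $l\in M\setminus B$, form a basis of the vectors that are supported on $M$ and tangent to the level set of $p$. Indeed, they are independent, and that space has dimension $|M|-D$.

**Lemma 3.** *Every $w_S$ with $S\subseteq M$ is null on the set of points of $\Omega_N$ with distinct coordinates.*

*Proof.* Apply Lemma 2 with $L=N-1$. Let $y$ have distinct coordinates. If $H(y_{-i})\ne0$, then every $w_S$ with $S\subseteq M\setminus\{i\}$ is null near $y$. Suppose that this holds for two indices $i\ne i'$, and choose $B\subseteq M\setminus\{i,i'\}$. Each set $B\cup\{l\}$ omits $i$ or $i'$. So the whole basis is null near $y$, and hence so is every $w_S$ with $S\subseteq M$.

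The remaining points lie in the relatively closed set $Z=\bigcup_iZ_i$, where

$$Z_i:=\{y\in\Omega_N\ ;\ H(y_{-l})=0\text{ for all } l\ne i\}.$$

A real-analytic set is a countable union of analytic submanifolds [18, Chapter 6]. Suppose that $Z_i$ contained a submanifold of dimension $N-1$. The vector $\mathbf 1$ and the coordinate vectors $\mathbf e_l$, $l\neq i$, span $\mathbb R^N$, so one of them would be transversal to it at some point. The function $H(y_{-l})$ is constant along both $\mathbf e_l$ and $\mathbf 1$. Sliding the submanifold in the transversal direction would therefore give an open set on which some $H(y_{-l})$ vanishes, contradicting $H\not\equiv0$. Hence $Z$ has zero $(N-1)$-dimensional Hausdorff measure.

Let $\varphi$ be a test function supported where the coordinates of $y\in\Omega_N$ are distinct. The part of $Z$ lying in the projection of its support is compact. Cover it by finitely many balls whose radii satisfy $\sum r_s^{N-1}<\epsilon<1$. A product of standard cutoffs gives a smooth $\chi(y)$ that vanishes near this compact set and satisfies

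$$\|1-\chi\|_{L^1}+\|\nabla\chi\|_{L^1}=O(\epsilon).$$

We have $\int T\operatorname{div}(\chi\varphi w_S)=0$. Since $T$ is bounded, letting $\epsilon\to0$ proves the lemma. □

### D. Connectedness of the Level Sets

The next lemma is an open-chamber version of the connectedness of Vandermonde varieties, due to Arnold, Givental and Kostov (see [19]). We give a direct proof.

**Lemma 4.** *If $y,y'\in\mathcal C_N$ and $p(y)=p(y')$, then they are joined by a path in $\mathcal C_N$ along which $p$ is constant. Coordinates on which $y$ and $y'$ agree stay fixed along the path.*

*Proof.* Assume $y\ne y'$. For every polynomial $q$ of degree less than $D$,

$$\sum_i\int_{y_i}^{y_i'}q(t)\,dt=0. \tag{13}$$

List the indices with $y_i\ne y_i'$, and group them into maximal runs on which $y_i'-y_i$ has constant sign. If $i<l$ have opposite signs, then $\max(y_i,y_i')<\min(y_l,y_l')$, since these two numbers are entries of the same vector. If there were at most $D$ runs, a polynomial with one root between each two consecutive runs, suitably signed, would make (13) positive. So there are at least $D+1$ runs.

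Take $D+1$ consecutive runs. Form $S$ from the last index of each positive run and the first index of each negative run among them. The entries of $w_S$ alternate in sign, so the flow of $w_S$ or $-w_S$ moves each selected coordinate toward its target. Follow this flow until one of them arrives.

No collision occurs. If coordinate $i$ moves right, it stays at most $y_i'$, while coordinate $i+1$ stays at least $y_{i+1}'$ by the choice of $i$. The case of a coordinate moving left is symmetric, and no other gap can shrink. The speeds are bounded away from zero, so an arrival occurs in finite time. The number of mismatched coordinates has then decreased, and we repeat. □

To finish the proof of Theorem 1, we may by symmetry restrict $T$ to the product of the increasing chambers of the classes. There, the map $\Pi=(\Pi_D(y^x))_x$ is a submersion, and its fibers are path connected by Lemma 4. Every smooth field tangent to the fibers is null, by Lemma 3 and the basis preceding it.

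In a product chart $O$ for $\Pi$, the distributional derivatives of $T$ along the fibers thus vanish. So $T=G_O\circ\Pi$ almost everywhere on $O$, for a Borel function $G_O$. If two charts meet the fiber over a point, join them by a finite chain of charts overlapping along a path in that fiber. This shows that their functions agree almost everywhere near that point. A countable cover by charts now yields a single $G$.

Without sorting, Lemma 3 holds on all points of $\mathbb R^N$ with distinct coordinates. By symmetry of $T$, it then holds for every $k$-set $S$. The same argument applies with $p$ in place of $\Pi_D$. □

## Appendix B: Proof of Theorem 2

### A. Matching Finitely Many Power Sums

**Lemma 5.** *Fix $r\ge1$ and two probability densities with the same finite moments through order $2r$. Their i.i.d. samples of size $N$ can be coupled so that the first $r$ power sums agree with probability tending to one as $N\to\infty$.*

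*Proof.* The vector $(Y,\dots,Y^r)$ has the same mean and the same nonsingular covariance under both densities. The sum of $r$ independent copies has a density, because the Jacobian of $(p_1,\dots,p_r)$ on $\mathbb R^r$ is $r!\,\Delta$. By Prokhorov's theorem, the distance between the two laws of the power sums tends to zero. Take a maximal coupling of the sums, then draw each sample from its conditional law. □

### B. Absorbing the Higher Power Sums

**Lemma 6.** *Let $D=2n+1\ge3$, and let $Z$ be uniform on $K:=\prod_{i=-n}^n[i+\frac18,i+\frac14]$. Let $u,u'\in[-b,b]^N$, where $0<b\le\frac18$, have the same first $r\ge1$ power sums. Then*

$$d_{\rm TV}\big(p(Z)+p(u),\ p(Z)+p(u')\big)\le15D^7\tau,\qquad\tau:=N(4b)^{r+1}. \tag{14}$$

*Proof.* We may assume $15D^7\tau\le1$. For $z\in K$, set

$$F(\zeta):=\prod_i(\zeta-z_i),\qquad R(\zeta):=\prod_j\frac{\zeta-u_j}{\zeta-u_j'}.$$

Let $\widetilde F$ be the polynomial part of $FR$, which is real and monic of degree $D$. The polynomials $\widetilde F\prod_j(\zeta-u_j')$ and $F\prod_j(\zeta-u_j)$ have degree $N+D$, and their difference has degree less than $N$. By Newton's identities, the roots $\tilde z$ of $\widetilde F$ satisfy

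$$p(\tilde z)+p(u')=p(z)+p(u). \tag{15}$$

We show that these roots are real and close to $z$. On the circle $|\zeta|=\frac14$,

$$|\log R(\zeta)|=\Big|\sum_{l>r}\frac{p_l(u)-p_l(u')}{l\zeta^l}\Big|\le2\tau,$$

so $|R-1|\le4\tau$. Let $\ell_i(\zeta):=\prod_{j\ne i}(\zeta-z_j)/(z_i-z_j)$. For $0\le\nu\le2n$ we have $\prod_{s=1}^\nu(s-\frac12)\ge\nu!/(4n)$. Therefore, on the same circle,

$$|\ell_i(\zeta)|\le\prod_{j\ne i}\frac{|j|+1}{|i-j|-\frac12}\le\frac{(4n)^2\,((n+1)!)^2}{(n+i)!\,(n-i)!}\le16n^2(n+1)^2\le D^4.$$

Apply Cauchy's formula for $\widetilde F(z_i)$ on a large circle, using $\widetilde F=FR+O(1/\zeta)$. The contour can then be shrunk to $|\zeta|=\frac14$, which encloses all poles of $R$. This gives

$$\epsilon_i:=\frac{\widetilde F(z_i)}{F'(z_i)}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/4}\ell_i(\zeta)\,(R(\zeta)-1)\,d\zeta,\qquad|\epsilon_i|\le D^4\tau.$$

By partial fractions, $\widetilde F/F=1+\sum_i\epsilon_i/(\zeta-z_i)$. Put $\eta:=2D^5\tau<\frac1{16}$. At each point $z_i\pm\eta$, the sum has modulus at most $\frac12$, so $\widetilde F$ has the sign of $F$ there. Thus $\widetilde F$ has a real root $\tilde z_i$ within $\eta$ of each $z_i$.

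Outside an event of probability at most $16D\eta$, every coordinate of $Z$ is at least $\eta$ from the ends of its interval. For such $z$ we have $\tilde z\in K$. Since the gaps of $z$ exceed $\frac12$,

$$\Delta(z)/\Delta(\tilde z)\ge(1+4\eta)^{-D^2/2}\ge1-2D^2\eta.$$

The map $p$ is injective on $K$, so $p(Z)$ has a density $\psi$ with $\psi(p(z))=(|K|\,D!\,\Delta(z))^{-1}$. With $v=p(u)-p(u')$, equation (15) shows that the distance in (14) is

$$1-\mathbb E\min\Big\{1,\frac{\psi(p(Z)+v)}{\psi(p(Z))}\Big\}\le16D\eta+2D^2\eta\le15D^7\tau.\qquad\square$$

### C. The Two Laws

Put $\delta:=1/(1+a)-\theta$, and fix an integer $r\ge8/\delta$. Choose $B>0$ with $(\log 2)\int_{|y|>B}f\le\varepsilon$. By the Hobby–Rice theorem there is a function $s$, with values $\pm1$ on $[-B,B]$ and zero elsewhere, such that

$$\int y^ls(y)f(y)\,dy=0,\qquad0\le l\le2r. \tag{16}$$

Let $X$ be uniform on $\{\pm1\}$. Given $X=x$, let $Y$ have density $f$ under $P$ and density $(1+xs)f$ under $Q$. Both marginals of $Y$ equal $f$. Under $Q$, the label is determined by $Y$ when $|Y|\le B$, which gives (7).

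Padding the state with zeros, let $D=2n+1$ be the least odd integer that is at least $\max(3,m^\theta)$. The labels have the same law under $P$ and $Q$. With probability tending to one, both classes have at least $m/3$ members, and $m/3\ge3D+4$ for large $m$. Given the labels, the classes are independent and have densities. By Theorem 1, it suffices to prove the following for $x=\pm1$.

> $(*)$ The laws of $\Pi_D$ for $N$ independent draws from $f$ and from $(1+xs)f$ are at total variation distance $o(1)$, uniformly over $m/3\le N\le m$.

Set $h:=m^\delta$, so that $hD\asymp m^{1/(1+a)}$. Let $K_i:=h[i+\frac18,i+\frac14]$ for $|i|\le n$. For large $m$, these cells lie in $[-hD,hD]\setminus[-B,B]$. On each cell, $f$ dominates $\lambda$ times the uniform density, where

$$\lambda:=\frac h8\,\kappa\,(1+hD)^{-1-a}\asymp m^{\delta-1}.$$

Write each of the two densities as a sum of three kinds of components: its restriction to $[-B,B]$, called the *core*; one uniform component of mass $\lambda$ on each cell; and a remainder. Only the cores differ, and they have equal mass. We can therefore assign each draw to the same component in both samples.

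Call the first draw from each uniform component a *node*. Give the same values in both samples to all draws other than nodes and core points. With probability $1-o(1)$, uniformly in $N$, the following three events occur.

1. All $D$ nodes exist. The failure probability is at most $De^{-N\lambda}$.
2. At least $D+1$ points exceed $hD$, and at least $D+1$ lie below $-hD$. Each count is binomial with mean at least a constant times $m^{1/(1+a)}$, and $D=o(m^{1/(1+a)})$.
3. The two core samples have the same first $r$ power sums. Here we use (16) and the coupling of Lemma 5, independently of the values of the nodes. The number of core points tends to infinity in probability.

On these events, condition on everything except the values of the nodes. The extreme values in $\Pi_D$ are then fixed and identical in the two samples. The nodes remain independent and uniform on their cells. After dividing all values by $h$, Lemma 6 bounds the conditional distance between the power sums by

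$$15D^7m\,(4B/h)^{r+1}\le15\,(4B)^{r+1}m^{8-\delta(r+1)}\longrightarrow0.$$

Convexity of total variation gives $(*)$. □

## Appendix C: Proof of Theorem 3

Let $f(y)=\frac14e^{-|y|/2}$ and $\omega:=\log(2D+2)>1$. Define

$$\psi(\xi):=(\tanh\xi)^{2D+2}e^{-(\xi-\omega)^2},\qquad g(y):=\operatorname{Re}\int_{\mathbb R}\psi(\xi)e^{\mathrm i\xi y}\,d\xi.$$

We have $|\tanh\xi|\le1$ for $|\operatorname{Im}\xi|\le\pi/4$. Shifting the contour to $\operatorname{Im}\xi=\pm\frac34$ gives, for an absolute constant $C_1$,

$$|g(y)|\le C_1e^{-3|y|/4},\qquad|g'(y)|\le C_1\omega\,e^{-3|y|/4}. \tag{17}$$

The function $g$ is the Fourier transform of the even part of $\psi$, which vanishes to order $2D+2$ at zero. So the moments of $g$ of orders $0,\dots,2D$ vanish.

On $[\omega,\omega+1]$ we have $\tanh\xi\ge1-2(2D+2)^{-2}$, and hence $\psi\ge1/(2e)$. Since $\psi\ge0$ on $\mathbb R$, Plancherel's theorem bounds $\int g^2$ below by an absolute positive constant.

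Set $s:=c_0g/(\omega f)$. By (17), for a small absolute $c_0>0$, the function $s$ is 1-Lipschitz and $|s(y)|\le\frac12e^{-|y|/4}$. Define $P$ and $Q$ from $f$ and $s$ as in Appendix B. Both lie in $\mathcal L$, and Pinsker's inequality gives

$$I(Q)\ge\frac12\int s^2f\ge\frac{2c_0^2}{\omega^2}\int g^2\ge\frac c{\log^2D}.$$

It remains to verify $(*)$ for this fixed $D$. Let $f_0(y):=\frac18e^{-3|y|/4}$. Use $f_0$ and $f_0+xsf$ as the two cores, with the common remainder $f-f_0\ge f/2$. The cores are nonnegative, are bounded by $2f_0$, and have the same moments of orders $0,\dots,2D$. Share the remainder points, and couple the core points by Lemma 5 with $r=D$. The first $D$ power sums then agree with probability $1-o(1)$.

Some core point exceeds $\frac32\log m$ in modulus with probability $O(m^{-1/8})$. The number of remainder points beyond this level, on either side, is binomial with mean at least a constant times $m^{1/4}$. So the extreme values also agree with probability $1-o(1)$, proving $(*)$.

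For the upper bound, divide $[-4\log D,4\log D]$ into $\lfloor D/2\rfloor$ equal bins, and store the count of each label in each bin. The complement is one further bin, of probability $D^{-2}$, whose counts follow from the class counts. The plug-in estimate converges almost surely to $I(X;[Y])$, where $[Y]$ is the bin of $Y$.

For a law in $\mathcal L$, put $s=\mathbb E[X|Y]$ and $\bar s=\mathbb E[X|[Y]]$. Bounding relative entropy by $\chi^2$-divergence,

$$0\le I(X;Y)-I(X;[Y])\le\mathbb E\,\frac{(s-\bar s)^2}{1-\bar s^2}\le\frac43\left[\Big(\frac{8\log D}{\lfloor D/2\rfloor}\Big)^2+D^{-2}\right].\qquad\square$$

## Appendix D: Consistency

### A. Proof of Theorem 4

Affine maps preserve $d$, mutual information, and equality of the classwise power sums. So $T_{m,n}$ is affine invariant, and it is clearly symmetric.

For atomless $Q$, the map $y\mapsto d(Q,\widehat P_y)$ is continuous, so $\{\Lambda<t\}$ is open. Its image under the classwise power-sum map is $\sigma$-compact, and $\{T_{m,n}<t\}$ is the preimage of that image. Hence $T_{m,n}$ is Borel and has the form (4).

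Let $P$ be the true law and write $n=n_m$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely $d(P,\widehat P_y)<m^{-1/3}$ for all large $m$. Then $T_{m,n}\le I(P)$.

For the reverse inequality, we first show that almost surely $\widehat P_{y'}\to P$ weakly, for every choice of samples $y'$ allowed in Definition 4. Fix a rational $t$ and put $A:=m^{1/(1+a)}$. The number of indices with $|Y_j-t|>A$ has mean $O(mA^{-a})=O(A)$. By Chernoff's bound and the Borel–Cantelli lemma, it is almost surely $O(A)$.

Take an odd integer $\ell\sim n/4$. The function

$$E(v):=\frac{\sin(\ell\arcsin v)}{\ell v}$$

is a polynomial of degree $\ell-1$. It satisfies $E(0)=1$ and $|E(v)|\le\min\{1,1/(\ell|v|)\}$ on $[-1,1]$. Set

$$q(v):=E\Big(\frac{v-t}A\Big)\prod_{j\,:\,|Y_j-t|>A}\Big(1-\frac{(v-t)^2}{(Y_j-t)^2}\Big).$$

Then $q(t)=1$, and $2\deg q\le n$ for large $m$ because $A=o(n)$. The product vanishes at every sample point farther than $A$ from $t$, and has modulus at most one at the others. By (5), for every label $x$,

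$$\big|(\widehat P_{y'}-\widehat P_y)(\{x\}\times(-\infty,t])\big|\le\frac1m\sum_{j=1}^m\min\Big\{1,\frac{A^2}{\ell^2(Y_j-t)^2}\Big\}.$$

For each $\epsilon>0$, the right side is at most the empirical mass of $[t-\epsilon,t+\epsilon]$ plus $A^2/(\ell\epsilon)^2$. It therefore tends to zero almost surely, since $A/\ell\to0$ and $Y$ has no atom at $t$. This holds for all rational $t$ simultaneously, which gives the weak convergence.

Now choose $y'$ and $Q_m$ in Definition 4 with $I(Q_m)\le T_{m,n}+1/m$. Since $d(Q_m,\widehat P_{y'})\to0$, we have $Q_m\to P$ weakly. Lower semicontinuity gives $\liminf T_{m,n}\ge I(P)$. □

### B. Proof of Proposition 1

Store the real and imaginary parts of the sums of the features

$$\mathbb 1\{X=x\}\,e^{\mathrm i(j+l\sqrt2)Y},\qquad x\in\mathcal X,\quad|j|,|l|\le d_m. \tag{18}$$

Here $j,l$ are integers, and $d_m\le m$ tends to infinity slowly enough to fit in $D_m$ registers. For the finitely many $m$ where no features fit, output zero.

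Let $T_m$ be the infimum of $I(Q)$ over all laws $Q$ whose feature means differ from the empirical ones by less than $m^{-1/3}$ in modulus. This is an upper semicontinuous function of the stored sums. A translation multiplies each feature by a constant of modulus one, so $T_m$ is translation invariant.

By Hoeffding's inequality and the Borel–Cantelli lemma, the true law $P$ is almost surely feasible for all large $m$. Then $T_m\le I(P)$.

Let $\iota(y):=(e^{\mathrm iy},e^{\mathrm i\sqrt2y})$. This is a continuous injection into the torus $\mathbb T^2$, so applying it to $Y$ preserves mutual information. For any feasible $Q_m$, every Fourier coefficient of the image of $Q_m$ on $\mathcal X\times\mathbb T^2$ converges to that of the image of $P$. The images therefore converge weakly, and lower semicontinuity gives $\liminf I(Q_m)\ge I(P)$.

For scale invariance, replace (18) by

$$\mathbb 1\{X=x,\ \operatorname{sgn}Y=\sigma\}\,|Y|^{\mathrm i(j+l\sqrt2)},\qquad\sigma\in\{-1,0,1\},$$

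with powers of zero defined as one. The same proof applies with $\iota(y)=(\operatorname{sgn}y,|y|^{\mathrm i},|y|^{\mathrm i\sqrt2})$. □
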